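# Noise-Subtracted Rollouts for Instance-Optimal Conservative Policy Evaluation without Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative offline policy evaluation (COPE) asks for the largest lower bound on a policy's return that logged transitions can certify. We determine how tight this bound can be for nonlinear dynamics in a reproducing kernel Hilbert space with Gaussian noise, without assuming that the data cover the policy. Our method, NSR, rolls out a kernel regression model after *subtracting* the model's sampling covariance from the process noise. Averaged over the data, the effect of the estimation noise then cancels exactly, at every horizon. The resulting bound is valid for every sample size and every bounded kernel. At each instance, its worst gap over bounded returns matches that of any valid method, up to a factor independent of the sample size, the kernel and the logged inputs. For a given return, it matches up to a second-order term that no method can avoid in general. We deduce a necessary and sufficient condition for consistency, and rates for deterministic policies that no adversary over pointwise confidence boxes attains.

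## 1 Introduction

Before a new controller may act on a patient or a machine, someone has to vouch for its performance, usually from logs produced by other controllers. Rothfuss et al. (2023) formalize this task as *conservative offline policy evaluation* (COPE): find the largest number that lies below the policy's expected return with high probability. Their method, HAMBO, learns the dynamics and lets an adversary choose each transition from a confidence box. Its main attraction is that it stays valid when the logs do not cover the policy. That situation is common in continuous control, where even a deterministic policy has no importance ratio with respect to a randomized one.

How much can be certified without coverage? The gap bound for HAMBO is exponential in the horizon and has no matching lower bound. Its consistency theorem requires coverage and a very smooth kernel. For a linear functional of a regression function, the answer is known: the best accuracy is set by the most different model that the data cannot distinguish from the truth (Donoho, 1994; Mou et al., 2023). A return, however, is a nonlinear functional of the dynamics, and for nonlinear functionals such two-point bounds are generally unattainable.

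We show that they are attainable for COPE. Our method, *noise-subtracted rollouts* (NSR), rests on one observation. The sampling error of a kernel regression model is Gaussian with known covariance, so it can stand in for part of the process noise. NSR simulates only the remaining part. We then show that the random simulator obtained in this way can measure its own error.

We prove that NSR is valid (Theorem 3.2) and bound its gap by two-point moduli of the instance (Theorem 3.3). These moduli limit every valid method, including one designed for that instance (Theorem 3.4). Nonlinearity has two costs, a signal-to-noise factor and a second-order remainder, and both are necessary (Proposition 3.5). None of these results uses Lipschitz continuity, information gain or a density ratio. We then extend the guarantees to trajectory data (Section 4) and compute rates without coverage (Section 5).

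## 2 Problem Setting

We consider an MDP with states in $\mathbb R^{d_s}$, actions in a Borel subset of $\mathbb R^{d_a}$, horizon $T$ and known initial law $p_0$. Writing $x=(s,a)$, the dynamics are
$$s_{t+1}=f(x_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2I)\ \text{independent}.$$
Policies are measurable and may depend on the history. Let $P_f$ be the law of the episode $\tau=(x_0,\dots,x_{T-1},s_T)$ under the evaluation policy $\pi_e$. We write $P[Z]$ for the expectation of $Z$ under $P$.

The return is a known measurable function $G(\tau)\in[0,1]$, such as a normalized sum of bounded rewards or the indicator of a safety event. The target is $J(f)=P_f[G]$. The occupancy measure $\rho^\pi$ is the average of the laws of $x_0,\dots,x_{T-1}$ under $\pi$ and $f$.

**Assumption 2.1 (RKHS dynamics).** The kernel $k$ is measurable, satisfies $k(x,x)\le1$, and has a separable RKHS $\mathcal H_k$. The dynamics satisfy $\|f\|^2:=\sum_j\|f_j\|_k^2\le B^2$. Both $B$ and $\sigma$ are known.

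The dataset consists of transitions $y^i=f(x^i)+\sigma\xi^i$, $i\le n$, with independent standard Gaussian $\xi^i$. The inputs $x^i$ are arbitrary and fixed. Section 4 treats logged trajectories.

**Definition 2.2 (COPE; after Rothfuss et al., 2023).** A statistic $\underline J$ is *valid* at level $\delta$ if $\Pr_f(\underline J\le J(f))\ge1-\delta$ whenever $\|f\|\le B$. Its *gap* is $J(f)-\underline J$.

We measure the difficulty of an instance through the perturbations that the data cannot reliably detect:
$$\mathcal U=\Big\{h\in\mathcal H_k^{d_s}:\ \frac{\|h\|^2}{B^2}+\frac1{\sigma^2}\sum_{i\le n}|h(x^i)|^2\le\frac14\Big\}.\tag{1}$$
With $\|h\|_\tau^2=\sum_{t<T}|h(x_t)|^2$, define
$$\Delta_G(f)=\sup_{h\in\mathcal U}\big(J(f)-J(f+h)\big),\qquad \omega(f)=\sup_{h\in\mathcal U}P_f\big[\min\{1,\|h\|_\tau/\sigma\}\big].$$
The first modulus is the return that such a perturbation can destroy. The second is how strongly one can disturb a typical episode. Its supremum lies *outside* the expectation, so one function must serve for all episodes. A box adversary may use a different function at every state.

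Throughout, $R=\sqrt T B/\sigma$, and $C,c$ denote positive universal constants.

## 3 COPE via Noise-Subtracted Transition Models

Our model is kernel ridge regression with parameter $\lambda$. With $\mathbf K_n=[k(x^i,x^j)]_{ij}$ and $\mathbf k_n(x)=[k(x,x^i)]_i$, let
$$w(x)=(\mathbf K_n+\lambda I)^{-1}\mathbf k_n(x),\qquad\mu_n(x)=\sum_iw_i(x)y^i .$$
Let $\phi(x)=k(x,\cdot)$, $A=\lambda I+\sum_i\phi(x^i)\otimes\phi(x^i)$ and $\psi(x)=A^{-1/2}\phi(x)$. The kernel
$$\kappa_n(x,x')=\langle\psi(x),\psi(x')\rangle=\lambda^{-1}\big(k(x,x')-w(x)^\top\mathbf k_n(x')\big)$$
is a Gaussian process posterior covariance in units of $\sigma^2$. Put
$$\ell=\sqrt{\log(8/\delta)},\qquad \alpha^2=T\sup_x\kappa_n(x,x),\qquad\beta=\max\{\ell,\sqrt\lambda B/\sigma\},$$
where the supremum runs over the state-action pairs that $\pi_e$ can select.

We call $\lambda$ *admissible* if $\lambda\ge\sigma^2/B^2$ and $\alpha\le1/(10\ell)$. Since $\kappa_n(x,x)\le1/\lambda$, the choice
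$$\lambda_0=\max\{\sigma^2/B^2,\ 100\,T\ell^2\}\tag{2}$$
is admissible for every dataset. It gives $\beta\le10\ell(1+R)$.

### 3.1 The NSR Framework

Along a fixed episode, each coordinate of $\mu_n$ has sampling covariance $\sigma^2\Xi_\tau$, where $\Xi_\tau=[w(x_t)^\top w(x_{t'})]_{t,t'<T}$. For admissible $\lambda$ we have $\operatorname{tr}\Xi_\tau\le\alpha^2<1$. Let $L$ be the lower Cholesky factor of $I-\Xi_\tau$. NSR runs $\pi_e$ in the transition model
$$s_{t+1}=\mu_n(x_t)+\sigma\sum_{t'\le t}L_{tt'}z_{t'},\qquad z_t\sim\mathcal N(0,I)\text{ independent}.\tag{3}$$
Row $t$ of $L$ depends only on $x_0,\dots,x_t$, so (3) can be simulated step by step. Let $\hat Q$ be the law of the resulting episode, given the data.

**Proposition 3.1 (Exact cancellation).** Let $\bar f(x)=\sum_iw_i(x)f(x^i)$ be the model that noiseless data would give. Then $\mathbb E\,\hat Q=P_{\bar f}$.

So the noise in the data causes no bias, however nonlinear the closed loop is. To turn this into a bound, define
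$$Y_\tau=\sum_{t<T}\psi(x_t)\otimes\psi(x_t),\qquad S_\tau=\sum_{t<T}\tilde\psi_t\otimes z_t\in\mathcal H_k^{d_s},\qquad\tilde\psi_t=\sum_{t'\le t}(L^{-1})_{tt'}\psi(x_{t'}).$$
NSR computes the estimate $\hat J=\hat Q[G]$ and three sensitivities:
$$\hat g=\|\hat Q[GS]\|,\qquad\hat H=\|\hat Q[Y]\|_{\rm HS},\qquad\hat\Gamma=\sup_{M\succeq0,\ \operatorname{tr}M\le1}\hat Q\big[\min\{1,\beta\sqrt{\operatorname{tr}MY}\}\big].$$
Here $\hat g$ is the norm of the gradient of the simulated return with respect to the model, and $\hat H$ controls its curvature. The quantity $\hat\Gamma$ is a simulated version of $\omega$. The output is
$$\underline J=\hat J-W,\qquad W=\min\big\{C_0\hat\Gamma,\ \ 6\beta\hat g+C_0\sqrt{d_s}\,\beta^2\hat H\big\},\tag{4}$$
with $C_0=10^5$, which we have not optimized. No adversarial policy has to be trained (see Appendix A).

**Theorem 3.2 (Valid lower bound).** Under Assumption 2.1 and for admissible $\lambda$, we have $|\hat J-J(f)|\le W$ with probability at least $1-\delta$.

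**Theorem 3.3 (Tightness).** Under the same conditions, the following hold with probability at least $1-\delta$.

(a) $J(f)-\underline J\le C\beta\,\omega(f)$. The same bound holds for $\mathbb E|J(f)-\underline J|$.

(b) If $\alpha^2\sqrt{d_s}\le1/2$, which is automatic for $d_s\le10^4$, then
$$J(f)-\underline J\le C\big(\beta\,\Delta_G(f)+\sqrt{d_s}\,\beta^2(1+\alpha\beta)^2H(f)\big),$$
where, for independent $x,x'\sim\rho^{\pi_e}$,
$$H(f):=T\big(\mathbb E\,\kappa_n(x,x')^2\big)^{1/2}\le3\alpha\,\omega(f).$$

With $\lambda=\lambda_0$, part (a) bounds the gap by $C\ell(1+R)\,\omega(f)$ on every instance. When the posterior uncertainty is small enough for $\lambda=\sigma^2/B^2$ to be admissible, part (b) becomes
$$J(f)-\underline J\le C\ell\,\big(\Delta_G(f)+\sqrt{d_s}\,\ell\,\alpha\,\omega(f)\big).\tag{5}$$
The factor in front of $\Delta_G$ then depends only on the confidence level.

The form of $H$ shows what the subtraction gains. A Taylor expansion of the ordinary plug-in value leaves a remainder involving the average posterior *variance* $\mathbb E\,\kappa_n(x,x)$. This can stay bounded away from zero while $\omega\to0$, for example when many unrelated actions are each logged a few times. NSR pays only for the posterior *covariance* between independent episodes, which $\omega$ always dominates.

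### 3.2 Optimality of NSR

**Theorem 3.4 (Limits of every valid method).** Let $\delta\le1/4$ and $\|f\|\le B/2$.

(a) Every valid bound for the return $G$ has gap at least $\Delta_G(f)$ with probability at least $1/2$ under $f$.

(b) If $\omega=\omega(f)>0$, then
$$\frac{c\,\omega}{\min\{T,\log(2/\omega)\}}\le\sup_G\Delta_G(f)\le3\omega .$$
The supremum over returns that depend on a single transition is already at least $\omega/(3T)$.

Fix the dynamics, the logged inputs and the policy. By Theorems 3.3(a) and 3.4, the worst gap of NSR over bounded returns is within a factor
$$C\ell\,(1+R)\min\{T,\log(2/\omega)\}$$
of that of any valid competitor. In the regime of (5), NSR is also optimal for the given return up to a factor $C\ell$, unless $\Delta_G$ is smaller than the remainder.

The factor $R$ and the remainder $H$ do not arise for linear functionals. Here both are needed.

**Proposition 3.5 (The price of nonlinearity).** Let $\delta\le1/4$. In each case below, every valid bound has the stated gap with probability at least $1/2$ at some $f$ with $\|f\|\le B/2$.

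(a) For every $T$ and every integer $q\ge2$, there are problems with arbitrarily large $R$ where the gap is at least $c_qR^{1-1/q}\omega(f)>0$. The constant $c_q$ depends only on $q$.

(b) There are problems with $T=d_s=B=\sigma=\lambda=1$ and arbitrarily large $n$ where the gap is at least $cH(f)$, while $H(f)\ge n^{1/6}\Delta_G(f)$.

## 4 NSR with Trajectory Data

Suppose the dataset consists of $N$ independent episodes of an unknown behavior policy $\pi_b$. From each episode, NSR keeps one transition at an independent, uniformly random time. The kept inputs are i.i.d. from $\rho^{\pi_b}$ and independent of their noise, so Section 3 applies conditionally on them.

To compare with methods that use *all* transitions, replace the sum in (1) by $NT\|h\|^2_{L^2(\rho^{\pi_b})}$. Denote the resulting set and moduli by $\mathcal U^\circ$, $\Delta^\circ_G$ and $\omega^\circ$.

**Theorem 4.1 (Optimality for trajectories).** With $\lambda=\max\{\lambda_0,C\log(8N/\delta)\}$, NSR is valid. With probability at least $1-2\delta$,
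$$J(f)-\underline J\le C\sqrt T\,(1+R)\sqrt{\log(8N/\delta)}\;\omega^\circ(f).$$
Theorem 3.4 holds with $\Delta_G^\circ$ and $\omega^\circ$, even for methods that know $\pi_b$.

**Theorem 4.2 (Consistency).** Suppose that every function in $\mathcal H_k$ that vanishes $\rho^{\pi_b}$-a.e. also vanishes $\rho^{\pi_e}$-a.e. Then NSR with $\lambda=\lambda_0$ satisfies $\sup_G\mathbb E|J(f)-\underline J|\to0$ as $N\to\infty$.

Conversely, suppose the condition fails, $\delta\le1/4$ and $\|f\|\le B/2$. Then there is a return for which no valid bound converges to $J(f)$ in probability.

Theorem 3.8 of Rothfuss et al. (2023) assumes Lipschitz continuity, nested compact supports and polylogarithmic information gain. For bounded returns and convergence in mean, Theorem 4.2 replaces all three by the exact condition.

## 5 Examples without Coverage

Let the actions lie in $[0,1]^{d_a}$ and put $d=d_s+d_a$. Let the kernel depend on $(s\bmod1,a)\in[0,1]^d$, as for angular states, and let $p_0$ be uniform on $[0,1]^{d_s}$. We use trajectory data and $\delta\le1/10$. Implicit constants may depend on everything except $N$.

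**Proposition 5.1 (Matérn kernels).** Let $k$ be Matérn with any smoothness $\nu>0$. Let the action densities of $\pi_b$ be bounded above and below by positive constants.

(a) For every $f$ and every $\pi_e$, including deterministic and discontinuous policies,
$$\omega^\circ(f)\lesssim N^{-(\nu+d_s/2)/(2\nu+d)}.$$

(b) Let $f=0$, let $\pi_e$ always play the center of the action cube, and let $G$ indicate that the first coordinate of $s_1$ is positive. With probability at least $1/2$, every valid bound has a gap of at least the order in (a).

(c) On the instance in (b), take any pointwise confidence boxes that contain the dynamics with probability $1-\delta$ for all $\|f\|\le B$. With probability at least $1/2$, HAMBO with these boxes has gap $\gtrsim N^{-\nu/(2\nu+d)}$.

So NSR attains the optimal rate up to $\sqrt{\log N}$, with an exponent that does not depend on the horizon. Better calibrated boxes cannot close the difference. For $d_s=11$, $d_a=3$ and $\nu=5/2$, the exponent is $8/19$ for NSR and at most $5/38$ for a box adversary.

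**Proposition 5.2 (RBF kernel).** Let $k$ be the RBF kernel. Let the action densities of $\pi_b$ be bounded below on some cube, however small. Then $\omega^\circ(f)\le N^{-1/2+O(1/\log\log N)}$ for every $\pi_e$, even if the two policies have disjoint action supports.

## 6 Related Work

**Model-Based OPE.** HAMBO (Rothfuss et al., 2023) builds on hallucinated control (Curi et al., 2020). Kakade et al. (2020) use Gaussian process noise to avoid Lipschitz assumptions and exponential horizon dependence. Uehara and Sun (2022) analyze pessimism in that model through coverage coefficients and effective dimension. Common rollout schemes add model uncertainty to the process noise (Chua et al., 2018). Hewing et al. (2020) account for its correlation over time, and Frauenknecht et al. (2025) filter it out approximately.

**OPE without Coverage.** Duan et al. (2020) give near-minimax guarantees under linear function approximation. Feng et al. (2021) give finite-sample intervals for kernel $Q$-functions. Occupancy-ratio methods (e.g., van der Laan and Kallus, 2026) target a density ratio, and Kallus and Uehara (2020) smooth deterministic policies to obtain one. The closest work is Mou et al. (2023), who prove instance optimality without overlap for *linear* functionals of an RKHS regression function. This covers contextual bandits. We are not aware of such a result for returns of nonlinear RKHS dynamics.

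**Functional Estimation.** The modulus of continuity as a benchmark is due to Donoho and Liu (1991) and Donoho (1994). Armstrong and Kolesár (2018) apply it to one-sided intervals. Removing Gaussian noise bias from a nonlinear plug-in estimate goes back to Kolmogorov (1950); see also Koltchinskii and Zhilova (2021). Completing a covariance with independent noise is the classical device for comparing linear normal experiments (Hansen and Torgersen, 1974), and Greenshtein (1996) compares sequential experiments. Proposition 3.1 uses this device in closed loop. Our main technical step, Lemma B.4, combines the little Grothendieck theorem (see Pisier, 2012) with Gaussian comparison. Proposition 3.5 uses moment matching (Lepski et al., 1999) and random signs (Ingster and Suslina, 2003).

## 7 Conclusion

For RKHS dynamics, what a dataset can certify about a policy is governed by the undetectable perturbations of the dynamics, whether or not the data cover the policy. Subtracting the estimation noise from the simulated noise attains this limit up to the factors stated above.

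The results require Gaussian noise of known variance and a known norm bound. The constants are too large for direct practical use. Unlike HAMBO, NSR does not accept arbitrarily dependent logs, and keeping one transition per episode costs a factor $\sqrt T$. Removing these restrictions is open.

## A Algorithm Details

**Algorithm 1 (NSR).**

1. Choose an admissible $\lambda$ using only the logged inputs, and fit $\mu_n$.
2. Roll out $\pi_e$ under (3), extending $L$ by one row per step.
3. Compute $\hat J,\hat g,\hat H,\hat\Gamma$ and return (4).

For a rollout, put $b=L^{-\top}z$. For two independent rollouts $\tau,\tau'$,
$$\hat g^2=\mathbb E\Big[G(\tau)G(\tau')\sum_{t,t'}\kappa_n(x_t,x'_{t'})\langle b_t,b'_{t'}\rangle\Big],\qquad\hat H^2=\mathbb E\sum_{t,t'}\kappa_n(x_t,x'_{t'})^2 .$$
The objective defining $\hat\Gamma$ is concave in $M$. On a finite sample of rollouts it is a finite-dimensional problem. As in the analysis of HAMBO, our theorems treat expectations under the simulator as exact.

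## B Proofs and Derivations

### B.1 Notation and Tools

By rescaling, take $\sigma=1$. For $u\in\mathcal K=\mathcal H_k^{d_s}$, let $h_u=A^{-1/2}u$ coordinatewise, and write $|u|_\tau=\|h_u\|_\tau$. Then
$$\|u\|^2=\lambda\|h_u\|^2+\sum_i|h_u(x^i)|^2,\qquad|u|_\tau^2=\sum_j\langle u_j,Y_\tau u_j\rangle,\qquad\operatorname{tr}Y_\tau\le\alpha^2 .$$

We have $w_i(x)=\langle\psi(x),\psi(x^i)\rangle$. The map $U\xi=\sum_i\psi(x^i)\otimes\xi^i$ has norm at most one, because $\sum_i\psi(x^i)\otimes\psi(x^i)=I-\lambda A^{-1}$. In particular, $|w(x)|^2\le\kappa_n(x,x)$.

The functions $f,\bar f,\mu_n$ correspond to
$$u^*=A^{1/2}f,\qquad\bar u=u^*-\lambda A^{-1/2}f,\qquad\hat u=\bar u+U\xi .$$
Thus $\|u^*-\bar u\|\le\sqrt\lambda B\le\beta$.

Write $P_u$ and $J(u)$ for the true episode law and value with dynamics $h_u$. Write $Q_u$ for the law of (3) with $h_u$ in place of $\mu_n$, so that $\hat Q=Q_{\hat u}$. Define $\Gamma(u)$ like $\hat\Gamma$, using $Q_u$, and set
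$$H_Q(u)=\|Q_u[Y]\|_{\rm HS},\qquad H_P(u)=\|P_u[Y]\|_{\rm HS},\qquad\Omega=\sup_{\|v\|\le1}P_f[|v|_\tau].$$
Note that $H_P(u^*)=H(f)$. Since $\lambda\ge B^{-2}$ and $\alpha\le1$,
$$\|v\|\le\tfrac12\ \Rightarrow\ h_v\in\mathcal U,\qquad\text{and hence}\qquad\Omega\le2\omega(f).\tag{6}$$
Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$ for $t<T$, and let $\mathcal F_T=\sigma(\tau)$.

We use four standard Gaussian inequalities (Boucheron et al., 2013; Pisier, 1986). Here $\xi,\xi'$ are independent standard Gaussian vectors. In (G2) and (G3), $F$ is Hilbert-valued with a bounded continuous derivative.

- **(G1) Concentration.** If $F$ is real and $b$-Lipschitz, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2b^2/2}$ for all real $t$.
- **(G2) Poincaré.** $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|DF\|_{\rm HS}^2$.
- **(G3) Maurey–Pisier.** For continuous convex $\Theta$, $\mathbb E\,\Theta(F-\mathbb EF)\le\mathbb E\,\Theta(\frac\pi2DF(\xi)\xi')$. In particular, $\|F-\mathbb EF\|_{L^p}\le\frac\pi2\sqrt p\,\big\|\|DF\|_{\rm HS}\big\|_{L^p}$ for $p\ge2$.
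- **(G4) Sudakov–Fernique.** Of two centered Gaussian processes, one whose increments all have smaller variance has the smaller expected supremum.

The next two inequalities are classical; for the first, see Burkholder (1973).

**Lemma B.1.**

(i) A square-integrable martingale $X$ with $X_0=0$ and predictable variation $\langle X\rangle$ satisfies $\mathbb E|X_T|\le\sqrt2\,\mathbb E\langle X\rangle_T^{1/2}$.

(ii) For a random positive trace-class operator $Y$ and $M\succeq0$ with $\operatorname{tr}M\le1$,
$$\mathbb E\sqrt{\operatorname{tr}MY}\le\sqrt{\pi/2}\,\sup_{\|v\|\le1}\mathbb E\sqrt{\langle v,Yv\rangle}.$$

*Proof.* (i) The sequence $r_t=(\varepsilon+\langle X\rangle_t)^{1/2}$ is predictable and increasing. Hence
$$\mathbb E\frac{X_T^2}{r_T}\le\sum_t\mathbb E\frac{X_t^2-X_{t-1}^2}{r_t}=\sum_t\mathbb E\frac{r_t^2-r_{t-1}^2}{r_t}\le2\,\mathbb Er_T.$$
Apply Cauchy–Schwarz and let $\varepsilon\to0$.

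(ii) A centered Gaussian vector $Z$ satisfies $\mathbb E\|Z\|\ge\sqrt{2/\pi}\,(\mathbb E\|Z\|^2)^{1/2}$. This is Jensen's inequality applied to its absolute coordinates in an eigenbasis. For fixed $Y$, apply it to $Z=Y^{1/2}v$ with $v\sim\mathcal N(0,M)$. Then average over $Y$ and use $\mathbb E\|v\|\le1$. ∎

### B.2 Proof of Proposition 3.1

Use the reference measure $p_0(ds_0)\prod_t\pi_e(da_t\mid\text{past})\,ds_{t+1}$. Multiplying the conditional densities in (3) shows that $Q_u$ has density
$$\mathcal N\big((s_{t+1})_t;\ (h_u(x_t))_t,\ (I-\Xi_\tau)\otimes I\big).$$
Now fix $\tau$ and replace $u$ by $u+U\xi$. This shifts the mean by a centered Gaussian vector with covariance $\Xi_\tau\otimes I$. Averaging over $\xi$ gives $\mathcal N((s_{t+1})_t;(h_u(x_t))_t,I)$, which is the density of $P_u$. By Tonelli's theorem,
$$\mathbb E\,Q_{u+U\xi}=P_u\qquad\text{for every }u\in\mathcal K.\tag{7}$$
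Take $u=\bar u$. ∎

The same density gives
$$\frac{dQ_{u+v}}{dQ_u}=\exp\Big(\langle S,v\rangle-\frac12\sum_j\langle v_j,\tilde Yv_j\rangle\Big),\qquad\tilde Y=\sum_t\tilde\psi_t\otimes\tilde\psi_t\preceq\tfrac43Y,\tag{8}$$
where $S$ is formed from the innovations $z_t$ of $Q_u$. The inequality follows from $\|\Xi_\tau\|\le1/4$. It also holds for the sums over any initial segment of times, because $L$ is triangular.

Under $Q_u$, $\langle S,v\rangle$ is a sum of conditionally Gaussian martingale increments with predictable variation at most $\frac43|v|_\tau^2\le\frac43\alpha^2\|v\|^2$. So for bounded $Z$, the map $u\mapsto Q_u[Z]$ is smooth with bounded derivatives, and its gradient is $Q_u[ZS]$. The same statements hold for $P_u$, with $L=I$ and $\tilde Y=Y$.

### B.3 Proof of Theorem 3.2

**Lemma B.2 (Perturbing the true system).** For all $u,v\in\mathcal K$:

(i) $\mathrm{TV}(P_u,P_{u+v})\le3P_u[\min\{1,|v|_\tau\}]$.

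(ii) $|J(u+v)-J(u)-\langle\nabla J(u),v\rangle|\le\|v\|^2H_P(u)$.

(iii) $H_P(u+v)\le(1+\alpha\|v\|)^2H_P(u)$.

*Proof.* Let $X=\langle S,v\rangle-\frac12|v|_\tau^2$ be the log-likelihood ratio.

(i) Let $S'$ retain the increments of $\langle S,v\rangle$ at those times $t$ with $\sum_{t'\le t}|h_v(x_{t'})|^2\le1$. Its predictable variation is at most $\min\{1,|v|_\tau\}^2$, and $S'=\langle S,v\rangle$ when $|v|_\tau\le1$. Therefore
$$(1-e^X)_+\le\min\{1,|X|\}\le|S'|+\min\{1,|v|_\tau\}.$$
Take expectations and use Lemma B.1(i).

(ii) The left side is at most $P_u[|e^X-1-\langle S,v\rangle|]$. Since $e^X-1-X\ge0$ and $P_u[e^X]=1$, this is at most
$$P_u\big[e^X-1-X+\tfrac12|v|_\tau^2\big]=P_u[|v|_\tau^2]\le\|v\|^2H_P(u).$$

(iii) We have $H_P(u)=\sup P_u[Z]$, where the supremum is over $Z=\operatorname{tr}MY$ with $M\succeq0$ and $\|M\|_{\rm HS}\le1$. Each such $Z$ lies in $[0,\alpha^2]$. The triangle inequality in $L^2$ gives
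$$\sqrt{P_{u+v}[Z]}\le\sqrt{P_u[Z]}+\alpha\,\|\sqrt{dP_{u+v}}-\sqrt{dP_u}\|_2 .$$
The square of the last norm is at most $\mathrm{KL}(P_u\|P_{u+v})=\frac12P_u[|v|^2_\tau]\le\|v\|^2H_P(u)$. ∎

**Lemma B.3 (Perturbing the simulator).** Let $p=\ell^2$, so that $p\ge2$.

(i) $\|\nabla Q_u[Z]\|\le2\Gamma(u)/\ell$ for every $Z$ with values in $[0,1]$.

(ii) $\|\nabla^2Q_u[G]\|_{\rm HS}\le\frac83\sqrt{d_s}\,H_Q(u)$.

(iii) Let $F$ be $\hat\Gamma$ or $\hat H$. Then $\|F\|_{L^p}\le e^2\mathbb EF$. With probability at least $1-2e^{-p}$, we have $e^{-5}\mathbb EF\le F\le e^3\mathbb EF$.

*Proof.* (i) Let $\|v\|=1$. Lemma B.1(i) and (8) give $Q_u[|\langle S,v\rangle|]\le2Q_u[|v|_\tau]$. Since $|v|_\tau\le\alpha\le1/\ell$ and $\beta\ge\ell$, we have $|v|_\tau\le\ell^{-1}\min\{1,\beta|v|_\tau\}$. Take $M=\sum_jv_j\otimes v_j$ in the definition of $\Gamma$.

(ii) By (8), the Hessian is $Q_u[G\,S\otimes S]-Q_u[G\tilde Y]\otimes I_{d_s}$. Both terms are positive and dominated by
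$$Q_u[S\otimes S]=Q_u[\tilde Y]\otimes I_{d_s}\preceq\tfrac43Q_u[Y]\otimes I_{d_s}.\tag{9}$$
The Hilbert–Schmidt norm is monotone on positive operators.

(iii) By (i), $\Gamma$ is a supremum of functions with gradients of norm at most $2\Gamma/\ell$. The same is true of $H_Q$. Indeed, for $Z$ as in Lemma B.2(iii) and unit $v$, Cauchy–Schwarz gives
$$|Q_u[Z\langle S,v\rangle]|^2\le\alpha^2H_Q(u)\cdot\tfrac43H_Q(u).$$
By Grönwall's inequality, each of $\Gamma$ and $H_Q$ either vanishes identically or has a $(2/\ell)$-Lipschitz logarithm. In the second case, (G1) and Jensen's inequality give
$$e^{\mathbb E\log F}\le\mathbb EF\le\|F\|_{L^p}\le e^{2+\mathbb E\log F},\qquad\Pr(|\log F-\mathbb E\log F|>3)\le2e^{-p}.\qquad∎$$

*Proof of Theorem 3.2.* Put $\bar\Gamma=\mathbb E\hat\Gamma$, $\bar H=\mathbb E\hat H$ and $\bar g=\|\nabla J(\bar u)\|$.

*Bias.* By (7), $P_{\bar u}[\min\{1,|u^*-\bar u|_\tau\}]\le\bar\Gamma$ and $H_P(\bar u)\le\bar H$. Lemma B.2(i) and (ii) then give
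$$|J(f)-J(\bar u)|\le\min\{3\bar\Gamma,\ \beta\bar g+\beta^2\bar H\}.\tag{10}$$

*Fluctuations.* By (7) and its derivative, $\mathbb E\hat J=J(\bar u)$ and $\mathbb E\,\hat Q[GS]=\nabla J(\bar u)$. Let $D=\|\hat Q[GS]-\nabla J(\bar u)\|$, so that $|\hat g-\bar g|\le D$. Using (G3), Lemma B.3 and $\|U\|\le1$,
$$\|D\|_{L^p}\le31\,\ell\sqrt{d_s}\,\bar H,$$
$$\|\hat J-J(\bar u)\|_{L^p}\le\tfrac\pi2\ell\,\|\hat g\|_{L^p}\le\min\{24\bar\Gamma,\ \tfrac\pi2\ell\bar g+49\,\ell^2\sqrt{d_s}\,\bar H\}.\tag{11}$$

Let $\mathcal E$ be the event that $D$ and $|\hat J-J(\bar u)|$ are each at most $e$ times their $L^p$ norm, and that both events of Lemma B.3(iii) hold. By Markov's inequality, $\Pr(\mathcal E)\ge1-6e^{-p}\ge1-\delta$.

On $\mathcal E$ we have $|\hat g-\bar g|\le85\beta\sqrt{d_s}\bar H$. Adding the bias and the fluctuations gives
$$|\hat J-J(f)|\le\min\{69\bar\Gamma,\ 6\beta\hat g+600\sqrt{d_s}\,\beta^2\bar H\}.$$
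This is at most $W$, because $\bar\Gamma\le e^5\hat\Gamma$, $\bar H\le e^5\hat H$ and $600e^5\le C_0$. ∎

### B.4 Proof of Theorem 3.3

On $\mathcal E$ the gap is at most $2W$. It remains to compare the simulated sensitivities with those of the true system. Identity (7) does not suffice, since the maximizer in $\hat\Gamma$ depends on the data. The next lemma shows that this dependence costs only a constant.

**Lemma B.4 (Self-bounding).** $\bar\Gamma\le12\beta\Omega$.

*Proof. Step 1: stopping.* Let $\Lambda_t$ be the likelihood ratio $dP_{\bar u}/dP_f$ on $\mathcal F_t$. Let $\varsigma$ be the first $t<T$ with $\Lambda_t>2$, and let $\varsigma=T$ if there is none. This rule does not depend on $\xi$.

We have $P_{\bar u}(\varsigma<T)\ge2P_f(\varsigma<T)$. With Lemma B.2(i), this gives
$$P_{\bar u}(\varsigma<T)\le2\,\mathrm{TV}(P_f,P_{\bar u})\le6\beta\Omega .$$

For $v$ in the unit ball of the *scalar* space $\mathcal H_k$, let
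$$Z_v=\Big(\sum_{t<\varsigma}\langle v,\psi(x_t)\rangle^2\Big)^{1/2},\qquad O(u)=\sup_vQ_u[Z_v].$$
Write $Z_v$ as the sum of the increments of its running value. The increment at time $t$ is nonnegative, is $\mathcal F_t$-measurable, and vanishes unless $\Lambda_t\le2$. Hence $P_{\bar u}[Z_v]\le2P_f[Z_v]\le2\Omega$.

By Lemma B.1(ii), $\Gamma(u)\le Q_u(\varsigma<T)+\beta\sqrt{\pi/2}\,O(u)$. In view of (7), it suffices to prove $\mathbb E\,O(\hat u)\le4\Omega$.

*Step 2: factorization.* Fix $u$, and define the finite-dimensional random vector $X=U^*\sum_{t<\varsigma}\tilde\psi_t\otimes z_t$. Since $Z_v$ is $\mathcal F_\varsigma$-measurable, it is uncorrelated with the later increments of $S$. So the gradient of $Q_{u+U\xi}[Z_v]$ at $\xi=0$ is $Q_u[Z_vX]$.

For a unit vector $b$, (8) and both parts of Lemma B.1 give $Q_u[|b^\top X|]\le2\sqrt{\pi/2}\,O(u)$.

Let $M$ maximize $Q_u[\sqrt{X^\top MX}]$ over positive matrices of trace one. Write $r=\sqrt{X^\top MX}$ and $F=Q_u[r]$. By Lemma B.1(ii), $F\le\pi O(u)$. Maximality gives, for unit $b$ and $\varepsilon>0$,
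$$Q_u\big[\sqrt{r^2+\varepsilon(b^\top X)^2}\big]\le\sqrt{1+\varepsilon}\,F.$$
Subtract $F$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Monotone convergence yields $Q_u[(b^\top X)^2/r]\le F$, with the convention $0/0=0$.

If $F=0$, then $X=0$ a.s. and (12) below is trivial. Otherwise, let $\nu$ be the probability measure $r\,dQ_u/F$. Cauchy–Schwarz gives
$$|Q_u[ZX]|\le\pi O(u)\,\|Z\|_{L^2(\nu)}\qquad\text{for all bounded }Z .$$

*Step 3: comparison.* We have $(Z_v-Z_{v'})^2\le\langle v-v',Y(v-v')\rangle$. So the Gaussian process $v\mapsto\langle\xi',Q_u[Z_vX]\rangle$ has increments dominated by those of $v\mapsto\pi O(u)\langle\zeta,v\rangle$, where $\zeta\sim\mathcal N(0,\nu[Y])$. Since $\mathbb E\|\zeta\|\le\alpha$, (G4) gives
$$\mathbb E_{\xi'}\sup_v\langle\xi',Q_u[Z_vX]\rangle\le\pi\alpha\,O(u).\tag{12}$$
Apply (G3) to finitely many of the functions $\xi\mapsto Q_{\hat u}[Z_v]$, with $\Theta$ the maximum of the coordinates. Their means are $P_{\bar u}[Z_v]\le2\Omega$. Exhausting a countable dense set of $v$ gives
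$$\mathbb E\,O(\hat u)\le2\Omega+\tfrac{\pi^2}2\alpha\,\mathbb E\,O(\hat u).$$
Since $O\le\alpha\le1/10$, rearranging gives $\mathbb E\,O(\hat u)\le4\Omega$. ∎

**Lemma B.5.** If $\alpha^2\sqrt{d_s}\le1/2$, then $\bar H\le2H_P(\bar u)$.

*Proof.* The derivative of $u\mapsto Q_u[Y]$ is $Q_u[Y\otimes S]$. Take two independent episodes from $Q_u$. Then $0\le\operatorname{tr}YY'\le\alpha^4$ and $\mathbb E\operatorname{tr}YY'=H_Q(u)^2$. Cauchy–Schwarz and (9) give
$$\|Q_u[Y\otimes S]\|_{\rm HS}^2=\mathbb E[\operatorname{tr}(YY')\langle S,S'\rangle]\le\alpha^2H_Q(u)\,\|Q_u[S\otimes S]\|_{\rm HS}\le\tfrac23H_Q(u)^2 .$$
By (G2) and (7), $\mathbb E\hat H^2\le H_P(\bar u)^2+\frac23\mathbb E\hat H^2$. ∎

*Proof of Theorem 3.3.* (a) On $\mathcal E$ we have $W\le C_0e^3\bar\Gamma$. By (10) and (11), $\mathbb E|J(f)-\underline J|\le(27+C_0)\bar\Gamma$. Lemma B.4 therefore gives
$$J(f)-\underline J\le C\beta\Omega\ \text{ on }\mathcal E,\qquad\mathbb E|J(f)-\underline J|\le C\beta\Omega .\tag{13}$$
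Now use (6).

(b) On $\mathcal E$, Lemma B.5 gives $W\le6\beta\bar g+C\sqrt{d_s}\beta^2H_P(\bar u)$. Lemma B.2(iii) gives $H_P(\bar u)\le(1+\alpha\beta)^2H(f)$.

Choose $v$ of norm $\beta$ parallel to $\nabla J(\bar u)$. Apply Lemma B.2(ii) once at $\bar u$ and twice at $u^*$:
$$\beta\bar g\le J(\bar u+v)-J(\bar u)+\beta^2H_P(\bar u)\le\beta\|\nabla J(u^*)\|+5\beta^2H(f)+\beta^2H_P(\bar u).$$
By (6), a step of length $1/2$ from $u^*$ against the gradient is a perturbation in $\mathcal U$. Hence $\|\nabla J(u^*)\|\le2\Delta_G(f)+H(f)/2$. This proves the gap bound.

Finally, for self-adjoint $M$ with $\|M\|_{\rm HS}=1$, Cauchy–Schwarz gives $\operatorname{tr}MY\le\alpha\sqrt{\operatorname{tr}M^2Y}$. As $\operatorname{tr}M^2=1$, Lemma B.1(ii) and (6) give $H(f)\le\alpha\sqrt{\pi/2}\,\Omega\le3\alpha\,\omega(f)$. ∎

### B.5 Proof of Theorem 3.4

(a) For $h\in\mathcal U$ we have $\|f+h\|\le B$. The data laws under $f$ and $f+h$ have KL divergence at most $1/8$, and hence total variation distance at most $1/4$. Validity at $f+h$ gives $\Pr_f(\underline J\le J(f+h))\ge1/2$. Let $J(f+h)$ decrease to its infimum.

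(b) We have $\sup_G\Delta_G(f)=\sup_{h\in\mathcal U}\mathrm{TV}(P_f,P_{f+h})$, so the upper bound is Lemma B.2(i). For the lower bounds, fix $h\in\mathcal U$ and put
$$V=\mathrm{TV}(P_f,P_{f+h}),\qquad\omega_h=P_f[\min\{1,\|h\|_\tau\}].$$

*The factor $T$.* Some $t$ satisfies $P_f[\min\{1,|h(x_t)|\}]\ge\omega_h/T$. Take
$$G=\tfrac12-\tfrac12\operatorname{sign}\langle h(x_t),\,s_{t+1}-f(x_t)-h(x_t)\rangle .$$
Then $J(f+h)=\frac12$. With $\Phi$ the normal distribution function, $J(f)=P_f[\Phi(|h(x_t)|)]\ge\frac12+\omega_h/(3T)$.

*The logarithm.* Let $\Lambda_t=dP_{f+h}/dP_f$ on $\mathcal F_t$, and fix $r\in(0,\frac12]$. Let $\vartheta$ be even and convex, with $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''=r^{-1}\mathbf 1_{[-2r,2r]}$. Then $P_f[\vartheta(\Lambda_T-1)]\le2P_f[|\Lambda_T-1|]=4V$.

Suppose $|\Lambda_t-1|\le r$, and put $m_t=\min\{|h(x_t)|,r\}$. With conditional probability at least $\Phi(-1)$,
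$$\Lambda_{t+1}\le\Lambda_te^{-|h(x_t)|}\le\Lambda_t-m_t/4 .$$
In that case $\vartheta(\Lambda_{t+1}-1)$ exceeds its tangent approximation from $\Lambda_t-1$ by at least $m_t^2/(32r)$. In all cases the excess is nonnegative, and the tangent terms have mean zero. Summing over $t$,
$$4V\ge\frac cr\sum_tP_f\big[m_t^2\mathbf 1\{|\Lambda_t-1|\le r\}\big]\ge c\,r\,P_f\big(\|h\|_\tau>r,\ \max_t|\Lambda_t-1|\le r\big).$$
Doob's inequality gives $P_f(\max_t|\Lambda_t-1|>r)\le2V/r$. Thus $P_f(\|h\|_\tau>r)\le CV/r$, and by monotonicity this extends to all $r\le1$.

Integrating over $r\in[\omega_h/2,1]$ gives $\omega_h/2\le CV\log(2/\omega_h)$. Take the supremum over $h$. ∎

### B.6 Proof of Proposition 3.5

In both parts $d_s=\sigma=1$, and the kernel depends only on the action.

(a) There are $2D$ actions with features $\phi(j)=e_j$ and $\phi(j')=\eta e_j$ in $\mathbb R^D$, where $\eta\le1$. Each $j'$ is logged $T$ times. The policy draws $j$ uniformly and repeats it for the whole episode. Let $B=2\sqrt{D/T}$, so that $R=2\sqrt D$.

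Consider $f=\theta/\sqrt T$ with $\theta\in[-1,1]^D$, so that $\|f\|\le B/2$. The data are equivalent to independent observations $\mathcal N(\eta\theta_j,1)$. Cauchy–Schwarz gives $0<\omega(f)\le1/(2\eta\sqrt D)$.

Choose distinct laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $q-1$ moments agree. Their Gaussian convolutions differ. So there is a return $G$, depending only on $T^{-1/2}\sum_{t\ge1}s_t$, whose mean under $\theta\sim\nu_1^{\otimes D}$ exceeds its mean $j_0$ under $\nu_0^{\otimes D}$ by a constant $4b_q>0$. Under either prior, $J(f)$ has variance at most $1/D$.

Let $p_0',p_1'$ be the mixture densities of one observation with respect to $\mathcal N(0,1)$. Then $p_0'(y)\ge e^{-|y|-1/2}$. Taylor's theorem for $t\mapsto e^{ty-t^2/2}$ and the matching moments give $|p_1'-p_0'|(y)\le C_q\eta^qe^{2|y|}$. The $\chi^2$ divergence per coordinate is therefore at most $C_q'\eta^{2q}$.

Take $\eta^{2q}$ to be a small multiple of $1/D$. The two laws of the dataset are then within $1/10$ in total variation.

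A valid bound is at most $j_0+b_q$ with probability at least $3/4-o(1)$ under the first prior, and hence at least $0.65-o(1)$ under the second. Under the second prior, $J(f)\ge j_0+3b_q$ with probability $1-o(1)$. So for large $D$, some $f$ has gap at least $2b_q$ with probability at least $1/2$. The claim follows because $\omega(f)\le C_q''R^{1/q-1}$.

(b) Take $m^2$ actions with orthonormal features, each logged $m$ times, so that $n=m^3$. The policy is uniform and $G=(1-\cos s_1)/2$. The value $\lambda=1$ is admissible for large $m$, and
$$J(f)=\frac1{2m^2}\sum_j\big(1-e^{-1/2}\cos f(j)\big),\qquad H(f)=\frac1{m(m+1)}.$$
Let $f(j)=\pm1/(2m)$ with independent signs, so that $\|f\|=1/2$. The $\chi^2$ divergence of the resulting data mixture from the data law at zero is
$$\cosh(1/(4m))^{m^2}-1\le e^{1/32}-1.$$
Their total variation distance is thus below $1/10$. Hence for some sign pattern, $\underline J\le J(0)$ with probability at least $1/2$. Moreover, $J(f)-J(0)\ge cm^{-2}\ge cH(f)$.

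Concavity of the cosine on $[-1,1]$ gives
$$\Delta_G(f)\le\sup_{h\in\mathcal U}\frac1{4m^3}\sum_j|h(j)|\le\tfrac18m^{-5/2}\le n^{-1/6}H(f).\qquad∎$$

### B.7 Proofs of Theorems 4.1 and 4.2

Let $\Sigma_b$ and $\Sigma_e$ be the means of $\phi\otimes\phi$ under $\rho^{\pi_b}$ and $\rho^{\pi_e}$.

*Proof of Theorem 4.1.* Validity follows by conditioning on the kept inputs.

We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7), which extends to trace-class operators by finite-rank approximation. It implies the following. Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le b\le1$, $\|\sum\mathbb EX_i^2\|\le b$ and $\operatorname{tr}\sum\mathbb EX_i^2\le Nb$. Then $\Pr(\|\sum X_i\|\ge\frac12)\le CNe^{-c/b}$.

Let $\bar A=\lambda I+N\Sigma_b$. Apply the inequality with $b=1/\lambda$ to the centered versions of $\bar A^{-1/2}\phi(x^i)\otimes\bar A^{-1/2}\phi(x^i)$. It gives $A\succeq\bar A/2$ with probability at least $1-\delta$.

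On this event, $\|v\|\le(8T)^{-1/2}$ implies $h_v\in\mathcal U^\circ$, so $\Omega\le\sqrt{8T}\,\omega^\circ(f)$. Now apply (13) with $\beta\le C(1+R)\sqrt{\log(8N/\delta)}$.

For the converse, the chain rule shows that the KL divergence between the full datasets under $f$ and $f+h$ is $\frac12NT\|h\|^2_{L^2(\rho^{\pi_b})}$. The proof in B.5 then applies unchanged. ∎

*Proof of Theorem 4.2.* We have $\Omega^2\le T\operatorname{tr}(\Sigma_eA^{-1})$. Let $\hat\Sigma_b$ be the empirical counterpart of $\Sigma_b$. For fixed $r$ and $N\ge r$,
$$A^{-1}\preceq(\lambda I+r\hat\Sigma_b)^{-1}.$$
By the law of large numbers, the right side converges in norm to $(\lambda I+r\Sigma_b)^{-1}$ almost surely. As $r\to\infty$, this converges strongly to $\Pi/\lambda$, where $\Pi$ projects onto $\ker\Sigma_b$. The hypothesis says that $\operatorname{tr}(\Sigma_e\Pi)=0$. Hence $\Omega\to0$ almost surely, and (13) with dominated convergence proves the first claim.

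If the hypothesis fails, rescale a function that violates it to obtain a fixed $h$ lying in $\mathcal U^\circ$ for all $N$. Then $P_f\ne P_{f+h}$. Choose $G$ with $J(f)>J(f+h)$ and apply the converse in Theorem 4.1. ∎

### B.8 Proofs of Propositions 5.1 and 5.2

A wrapped Gaussian density is bounded above and below, uniformly in its mean. So $s\bmod1$ has a density of order one under both occupancy measures. Every $h\in\mathcal U^\circ$ satisfies $\|h\|\lesssim1$ and $\|h\|_{L^2(\rho^{\pi_b})}\lesssim N^{-1/2}$. Also, $\omega^\circ\le\sqrt T\sup_{h\in\mathcal U^\circ}\|h\|_{L^2(\rho^{\pi_e})}$.

*Proof of Proposition 5.1.* The RKHS norm is equivalent to the Sobolev norm of order $m=\nu+d/2$ on the cube. Put $r=N^{-1/(2m)}$.

(a) Apply the Gagliardo–Nirenberg inequality in the action variable and integrate over the state:
$$\|h\|^2_{L^2(\rho^{\pi_e})}\lesssim\int\sup_a|h(s,a)|^2\,ds\lesssim r^{-d_a}\|h\|_{L^2}^2+r^{2m-d_a}\|h\|^2\lesssim r^{2m-d_a}.$$
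The square root of the right side is the claimed rate.

(b) Let $a^*$ be the evaluation action, and let $\varphi$ be a smooth bump with $\varphi(0)=1$. For a small constant $b$,
$$h=-b\,r^{m-d_a/2}\varphi((a-a^*)/r)\,e_1$$
lies in $\mathcal U^\circ$. It satisfies $J(0)-J(h)\asymp r^{m-d_a/2}$. Apply Theorem 4.1.

(c) For each $s$, the set $\mathcal U^\circ$ contains a negative bump in the first output coordinate, centered at $(s,a^*)$, with radius $r$ in all $d$ variables and height $\eta\asymp r^\nu$. Let $l(s)$ be the lower end of the box for that coordinate at $(s,a^*)$. The argument of B.5(a) gives $\Pr_0(l(s)\le-\eta)\ge0.65$.

By Fubini's theorem and Markov's inequality, $p_0\{l\le-\eta\}\ge1/8$ with probability at least $0.6$. With probability at least $0.9$, we also have $l\le0$ everywhere. On both events, the adversary that always picks the lower end obtains
$$\int\Phi(l)\,dp_0\le\tfrac12-\tfrac18\big(\Phi(\eta)-\tfrac12\big).$$
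Since $J(0)=\frac12$, the gap is at least of order $\eta\asymp N^{-\nu/(2\nu+d)}$. ∎

*Proof of Proposition 5.2.* Let $l$ be the lengthscale and $z=(s\bmod1,a)$. Each coordinate of $h$ has an expansion over multi-indices,
$$e^{-|z|^2/(2l^2)}\sum_\gamma c_\gamma\frac{(z/l)^\gamma}{\sqrt{\gamma!}},\qquad\sum_\gamma c_\gamma^2\le\|h\|^2 .$$
Below, $K$ denotes constants independent of $q$ and $N$. On the unit cube, the terms of degree above $q$ sum to at most $K^qq^{-q/2}\|h\|$.

Expanding in Legendre polynomials shows that a polynomial of degree $q$ is bounded on the unit cube by $K^q$ times its $L^2$ norm on any fixed subcube. Hence
$$\|h\|_\infty\le K^q\big(\|h\|_{L^2(\rho^{\pi_b})}+q^{-q/2}\|h\|\big).$$
Choose the least $q$ with $q^q\ge N$, so that $q=O(\log N/\log\log N)$. ∎
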